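\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Inf}{\mathrm{Inf}}

\begin{document}
\title{\textbf{On the Exact Approximability of a Hypergraph Edge Coloring Problem with Many Groups}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $H=(\mathcal M\cup\mathcal J,E\cup\mathcal E)$ be a hypergraph whose machines $\mathcal M$ are split into groups $\mathcal G_1,\dots,\mathcal G_p$. An edge joins a job to one machine, and a hyperedge joins a job to a whole group. For $p=2$ it is known that $\chi'(H)\le\lceil\chi'_f(H)\rceil+1$, and removing the additive term is the subject of \cite{K}. We determine what remains true when the number and the sizes of the groups are unrestricted. For every real $x\ge2$, the largest possible $\chi'(H)$ subject to $\chi'_f(H)\le x$ is exactly $\lfloor x\rfloor+\lceil x\rceil-2$. Our main result is that, for every $t\ge3$, it is NP-hard to distinguish $\chi'(H)=t$ from $\chi'(H)=2t-1$. Thus the guarantee $2\chi'(H)-1$ of a greedy algorithm cannot be lowered by a single color unless P $=$ NP. The main result relies on the NP-hardness of $d$-to-1 games with perfect completeness, which is shown in two preprints of 2026. The optimality of the ratio $2$ is also proved without these preprints.
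\end{abstract}

\section{The problem}

Let $\mathcal J$ be a set of jobs, and let $\mathcal M$ be a set of machines partitioned into non-empty groups $\mathcal G_1,\dots,\mathcal G_p$. A \emph{job-machine hypergraph} $H=(\mathcal M\cup\mathcal J,E\cup\mathcal E)$ has edges $\{h,j\}\in E$ with integer multiplicities $b_{jh}$, and hyperedges $\mathcal G_\ell\cup\{j\}\in\mathcal E$ with integer multiplicities $a_{j\ell}$. We say that the latter hyperedge is \emph{on} $\mathcal G_\ell$. The letter $H$ always stands for a hypergraph of this kind.

An edge coloring assigns a color to each copy of each edge and hyperedge, so that copies with a common vertex get different colors. The least number of colors needed is $\chi'(H)$. The fractional edge chromatic number $\chi'_f(H)$ is the least total weight of a non-negatively weighted family of matchings that covers each edge and hyperedge with weight at least its multiplicity. Let $\Delta(H)$ be the largest degree of a job or a machine, where edges and hyperedges are counted with multiplicity. Then $\Delta(H)\le\chi'_f(H)\le\chi'(H)$.

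For $p=2$ the value $\chi'_f(H)$ is given by a linear program of polynomial size \cite{DWKK}, and $\chi'(H)\le\lceil\chi'_f(H)\rceil+1$ by \cite{KDWK}. The equality $\chi'(H)=\lceil\chi'_f(H)\rceil$ for $p=2$ was conjectured in \cite{KDWK}, and it is the main claim of \cite{K}. We ask how much of this survives when $p$ and the sizes of the groups are arbitrary. Our proofs use none of the results for $p=2$.

A simple greedy procedure, recalled in Lemma \ref{greedy}, colors any $H$ with $2\Delta(H)-1$ colors. Our main theorem says that this guarantee is exactly the best possible.

\begin{theorem}\label{main}
Assume that $d$-to-1 games with perfect completeness are NP-hard for some $d$, as stated in Theorem \ref{games}. Then for every fixed integer $t\ge3$ it is NP-hard to distinguish $\chi'(H)=t$ from $\chi'(H)=2t-1$, even if $\Delta(H)=t$ and no multiplicity exceeds one.
\end{theorem}

The assumption is the main theorem of each of two recent preprints, \cite{FMW} for $d=4$ and \cite{O} for $d=2$. Either one suffices. The next theorem needs no assumption. It gives the best bound on $\chi'$ in terms of $\chi'_f$ for arbitrary $p$.

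\begin{theorem}\label{gap}
For every real $x\ge2$,
\[
\max\{\chi'(H):\chi'_f(H)\le x\}=\lfloor x\rfloor+\lceil x\rceil-2 .
\]
\end{theorem}

\begin{corollary}\label{cor}
Under the assumption of Theorem \ref{main} the following hold.
\begin{enumerate}
\item[(a)] Fix integers $T\ge t\ge1$. Finding an edge coloring with $T$ colors of a hypergraph with $\chi'(H)\le t$ takes polynomial time if $t\le2$ or $T\ge2t-1$, and it is NP-hard otherwise.
\item[(b)] For every fixed integer $t\ge3$ it is NP-hard to decide whether $\chi'_f(H)\le t$.
\end{enumerate}
\end{corollary}

These hypergraphs model University timetabling \cite{ADW}, where jobs are teachers, machines are classes, hyperedges are lectures to groups of classes, and colors are periods. They also model preemptive open shops with multiprocessor operations \cite{DWKK}, \cite{KDWK}, where $\chi'$ and $\chi'_f$ are the optimal makespans with integral and with arbitrary preemption times. The timetabling problem was shown to be NP-complete in \cite{ADW}, and for three groups in \cite{DWAD}. We know of no published hardness result for it that goes beyond the difficulty of finding the exact optimum. A $7/6$-approximation is given in \cite{ADW} under an additional assumption on the multiplicities. By Theorem \ref{ratio} below, which does not depend on \cite{FMW} or \cite{O}, no ratio below $2$ is attainable in general unless P $=$ NP.

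\section{Fractional edge colorings and the factor two}\label{S2}

\begin{lemma}\label{greedy}
If $\Delta(H)\le t$ for an integer $t\ge1$, then $H$ has an edge coloring with $2t-1$ colors. It can be found in time polynomial in $t$ and the number of vertices.
\end{lemma}

\begin{proof}
The hyperedges form a bipartite multigraph on jobs and groups with maximum degree at most $t$. Color it with $t$ colors by K\H{o}nig's theorem. Then color the edges one at a time. A copy of $\{h,j\}$ meets at most $t-1$ other copies at $h$ and at most $t-1$ at $j$, so one of the $2t-1$ colors is available.
\end{proof}

In all our constructions a group is created with one machine, and it may receive more machines later. A hyperedge on the group contains all of them. To \emph{link} a job $j$ to a group $Z$ means to add a new machine $h$ to $Z$, together with the edge $\{h,j\}$ of multiplicity one. This edge is called a \emph{link}, and no other edge of $E$ will contain $h$. Given an edge coloring, let $S(Z)$ be the set of colors of the hyperedges on $Z$. The only constraint at the machine of a link to $Z$ is that the color of the link lies outside $S(Z)$.

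Let $\mathcal K$ be a family of $k$-element sets of points, and let $a\ge1$. The hypergraph $H(\mathcal K,a)$ has, for each point $v$, a group $Z_v$ and a private job with a hyperedge of multiplicity $a$ on $Z_v$. For each member of $\mathcal K$ it has a job linked to the groups of the $k$ points of that member. We call $\mathcal K$ \emph{$C$-colorable} if its points can be colored with $C$ colors so that no member is monochromatic.

\begin{lemma}\label{simple}
If $\mathcal K$ is not $2^{k+a}$-colorable, then $\chi'(H(\mathcal K,a))\ge k+a$.
\end{lemma}

\begin{proof}
Suppose that fewer than $k+a$ colors suffice. Color each point $v$ by the set $S(Z_v)$. All points of some member of $\mathcal K$ receive the same set $S$, and $|S|=a$. The $k$ links of the corresponding job have distinct colors outside $S$, which is a contradiction.
\end{proof}

Kneser graphs are the standard example that separates the chromatic number from its fractional version. We use their hypergraph analogue. The theorem of Alon, Frankl and Lov\'asz \cite{AFL} states that if $k\ge2$ and $n\ge ks+(C-1)(k-1)$, then every coloring of the $s$-subsets of $\{1,\dots,n\}$ with $C$ colors has $k$ pairwise disjoint subsets of the same color.

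\begin{proof}[Proof of Theorem \ref{gap}]
Let $t=\lfloor x\rfloor$. The claimed value is $2t-1$ for $x>t$, and $2t-2$ for $x=t$.

If $\chi'_f(H)\le x$, then $\Delta(H)\le t$. Hence Lemma \ref{greedy} gives the upper bound unless $x=t=\Delta(H)$. In that case take a fractional coloring of total weight $t$. The matchings that cover a given vertex of degree $t$ have total weight at least $t$. Thus each matching of positive weight covers all vertices of degree $t$. Give one such matching a color of its own. The rest has maximum degree at most $t-1$, so $\chi'(H)\le1+(2t-3)$ by Lemma \ref{greedy}.

We turn to the lower bound. For $x=2$ an edge of multiplicity two suffices. For $x=t\ge3$ set $k=t-1$, $s=t4^t$ and $n=ts$. For $x>t$ set $k=t$ and $n=ts+t4^t$, with $s$ so large that $n/s\le x$. In both cases
\[
t\le n/s\le x\qquad\text{and}\qquad n\ge ks+t4^t .
\]
Let the points of $\mathcal K$ be the $s$-subsets of $\{1,\dots,n\}$, and let its members be the collections of $k$ pairwise disjoint subsets. Put $H=H(\mathcal K,t-1)$. By \cite{AFL} the family $\mathcal K$ is not $4^t$-colorable. Lemma \ref{simple} gives $\chi'(H)\ge k+t-1$, which is the claimed value.

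For $i=1,\dots,n$ let $M_i$ consist of all links to the groups $Z_v$ with $i\in v$, and of the hyperedges on the groups $Z_v$ with $i\notin v$. This is a matching, since the subsets in a member of $\mathcal K$ are disjoint. Each link is in $s$ of these matchings, and each hyperedge is in $n-s\ge(t-1)s$ of them. Giving each $M_i$ the weight $1/s$ shows that $\chi'_f(H)\le n/s\le x$.
\end{proof}

The same construction settles the asymptotic approximation ratio. We use the following case of the main theorem of Guruswami and Lee \cite{GL}. For fixed $s\ge2$ and $C$, and a given family $\mathcal K$ of $s^2$-element sets, it is NP-hard to distinguish two situations. In the first, the points can be split into $s$ classes so that every member has at least $s-1$ points in each class. In the second, $\mathcal K$ is not $C$-colorable.

\begin{theorem}\label{ratio}
For every fixed $s\ge2$ it is NP-hard to distinguish $\chi'(H)\le s^2$ from $\chi'(H)\ge s^2+(s-1)^2$.
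\end{theorem}

\begin{proof}
Take $C=4^{s^2}$ and $H=H(\mathcal K,(s-1)^2)$. In the second situation apply Lemma \ref{simple}. In the first, split $s^2$ colors into a set $P_0$ of size $s$ and sets $P_1,\dots,P_s$ of size $s-1$. For a point $v$ of class $i$, give the hyperedges on $Z_v$ the $(s-1)^2$ colors outside $P_0\cup P_i$. For each $i$, the job of a member uses $P_i$ on $s-1$ of its links to groups of class $i$. It uses $P_0$ on its remaining $s$ links.
\end{proof}

\section{Preliminaries}\label{S3}

For the rest of the paper fix $t\ge3$, and set
\[
q=t-1,\qquad Q=\{0,\dots,q-1\},\qquad N=q^4,\qquad R=tN .
\]
A group is \emph{full} if there are exactly $q$ hyperedges on it. In a coloring with the $t$ colors of $\Z_t$, a full group $Z$ has exactly one color outside $S(Z)$. We call it the \emph{free color} $\phi(Z)$. In a coloring with $2t-2=2q$ colors, both $S(Z)$ and its complement $\overline{S(Z)}$ have $q$ elements.

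Digraphs may have loops. A \emph{walk} is a sequence of vertices, not necessarily distinct, with an arc from each vertex to the next. We write $\chi(D)$ for the chromatic number of the graph underlying a digraph $D$. It is infinite if $D$ has a loop.

The proof of Theorem \ref{main} uses three results from the literature. A \emph{$d$-to-1 game} is a bipartite multigraph with sides $U$ and $V$ and positive edge weights. Each vertex $w$ has a finite alphabet $\Sigma_w$. Each edge $e=uv$, where $u\in U$ and $v\in V$, has a map $\pi_e:\Sigma_u\to\Sigma_v$ under which every letter has at most $d$ preimages. An assignment $\sigma$ of letters to the vertices satisfies $e$ if $\pi_e(\sigma(u))=\sigma(v)$. The \emph{value} of the game is the largest fraction of the total weight that one assignment satisfies.

\begin{theorem}[\cite{FMW} for $d=4$, \cite{O} for $d=2$]\label{games}
There is $d\ge2$ such that for every $\eta>0$ it is NP-hard to distinguish $d$-to-1 games of value $1$ from those of value at most $\eta$, with alphabet sizes bounded by a constant depending on $\eta$.
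\end{theorem}

We fix such a $d$. For $Y\subseteq\Z_g$ let $(k)Y$ be the set of sums of $k$ elements of $Y$, with repetitions allowed. The next result is due to Haight \cite{Ha}. We quote the form given in \cite[Corollary 4.2]{An}.

\begin{theorem}\label{haight}
For every $k\ge1$ there are $g$ and $Y\subseteq\Z_g$ such that $Y-Y=\Z_g$ and $0\notin(k)Y$.
\end{theorem}

Let $\Omega$ be a finite abelian group and $I$ a finite set, and give $\Omega^I$ the uniform measure. For $f:\Omega^I\to[0,1]$ and $i\in I$ define $\Inf_i^{\le k}(f)=\sum_\xi|\hat f(\xi)|^2$. The sum is over the characters $\xi$ that are non-trivial on coordinate $i$, and on at most $k$ coordinates altogether. By Parseval's identity
\begin{equation}\label{total}
\sum_{i\in I}\Inf_i^{\le k}(f)\le k .
\end{equation}

\begin{theorem}[\cite{DMR}]\label{dmr}
Let $T$ be a symmetric stochastic matrix indexed by $\Omega$. Suppose that its eigenvalue $1$ is simple and all its other eigenvalues have absolute value below $1$. For every $\mu>0$ there are $\delta>0$ and $k$, independent of $I$, with the following property. If $f,f':\Omega^I\to[0,1]$ have means at least $\mu$ and $\langle f,T^{\otimes I}f'\rangle=0$, then $\Inf_i^{\le k}(f)\ge\delta$ and $\Inf_i^{\le k}(f')\ge\delta$ for some $i\in I$.
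\end{theorem}

This is a special case of the lower bound in \cite[Theorem 3.1]{DMR}, since the Gaussian term of that bound is at least a positive constant depending only on $\mu$ and $T$.

We now outline the proof. Sections \ref{S4} and \ref{S5} contain the main construction. They define a hypergraph of constant size, called a block, and a test that can be attached to a sequence of $2N+1$ blocks. Even with $2t-2$ colors, the test prevents the blocks from all being colored alike. Yet $t$ colors suffice if the blocks follow a sequence that counts modulo $t$ and occasionally pauses. The pauses matter because they allow the sequence to be computed locally along the walks of a suitably labeled digraph. This is shown in Section \ref{S6}, which also shows that a digraph of large chromatic number forces a sequence of blocks colored alike. Section \ref{S7} proves that these two kinds of digraphs are hard to tell apart, and Section \ref{S13} assembles the reduction. Sections \ref{S6} and \ref{S7} adapt known techniques, which are credited there.

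\section{The blocks and the comparators}\label{S4}

A \emph{block} consists of groups $X_0,\dots,X_{q-1},Y_0,Y_1$ and the following jobs:
\begin{enumerate}
\item[(B1)] $q$ jobs, each with one hyperedge on each of $X_0,\dots,X_{q-1},Y_0$;
\item[(B2)] one job that is linked to each of $X_0,\dots,X_{q-1}$ and has one hyperedge on $Y_1$;
\item[(B3)] $q-1$ jobs, each with one hyperedge on $Y_1$.
\end{enumerate}
All $q+2$ groups are full, and the maximum degree of a block is $t$.

\begin{lemma}\label{block}
(a) If a block is colored with $2q$ colors and $S(X_0)=\dots=S(X_{q-1})$, then $S(Y_0)\ne S(Y_1)$.

(b) Prescribe colors $\phi(Z)\in\Z_t$ for the groups of a block, so that $\phi(X_0),\dots,\phi(X_{q-1}),\phi(Y_0)$ are distinct and $\phi(Y_1)\ne\phi(Y_0)$. Then the block has a coloring with $t$ colors in which these are the free colors.
\end{lemma}

\begin{proof}
(a) Let $S$ be the common set. The hyperedges of a job in (B1) on $X_0,\dots,X_{q-1}$ use all $q$ colors of $S$, so its hyperedge on $Y_0$ has a color outside $S$. Thus $S(Y_0)\cap S=\emptyset$. The $q$ links of the job in (B2) use all $q$ colors of $\overline S$, so its hyperedge has a color in $S$. Thus $S(Y_1)\cap S\ne\emptyset$.

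(b) Number the jobs in (B1) by $s=1,\dots,q$, and give the hyperedge of job $s$ on $Z$ the color $\phi(Z)+s$. The colors at each job are distinct, and $Z$ receives every color except $\phi(Z)$. In (B2) give the link to $X_i$ the color $\phi(X_i)$, and give the hyperedge the color $\phi(Y_0)$. In (B3) use the $q-1$ colors other than $\phi(Y_0)$ and $\phi(Y_1)$.
\end{proof}

Let $Z^i_{abc}$ be full groups, not necessarily distinct, where $i$ runs through a finite index set and $a,b,c\in Q$. The \emph{comparator} on these groups adds the following:
\begin{enumerate}
\item[(C1)] a job $J$, new groups $W_a$ for $a\in Q$, and one hyperedge of $J$ on each $W_a$;
\item[(C2)] machines $h^i_a\in W_a$, jobs $j^i_{ab}$, and edges $\{h^i_a,j^i_{ab}\}$, for all $i,a,b$;
\item[(C3)] a link from $j^i_{ab}$ to $Z^i_{abc}$, for all $i,a,b,c$.
\end{enumerate}
Every new vertex has degree at most $t$, and the degrees of the old vertices do not change.

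\begin{lemma}\label{comp}
(a) Consider a coloring with $2q$ colors in which $S(Z^i_{abc})=S_i$ depends only on $i$. Then all the sets $S_i$ are equal.

(b) Let $z_a,z_{ab},z_{abc}\in\Z_t$ be such that each of the lists
\[
(z_a)_{a\in Q},\qquad \big(z_a,(z_{ab})_{b\in Q}\big)\ \text{ for } a\in Q,\qquad \big(z_{ab},(z_{abc})_{c\in Q}\big)\ \text{ for } a,b\in Q
\]
has distinct entries. Then any coloring with $t$ colors in which $\phi(Z^i_{abc})=z_{abc}$ for all $i,a,b,c$ extends to the comparator.
\end{lemma}

\begin{proof}
(a) Fix $i$. The $q$ links of $j^i_{ab}$ use all colors of $\overline{S_i}$, so the edge $\{h^i_a,j^i_{ab}\}$ has a color in $S_i$. The $q$ edges at $h^i_a$ therefore use all colors of $S_i$, so the hyperedge on $W_a$ has a color in $\overline{S_i}$. Hence the set of the $q$ colors at $J$ is exactly $\overline{S_i}$. This set does not depend on $i$.

(b) Give the hyperedge on $W_a$ the color $z_a$, the edge $\{h^i_a,j^i_{ab}\}$ the color $z_{ab}$, and the link from $j^i_{ab}$ to $Z^i_{abc}$ the color $z_{abc}$. The three kinds of lists are the colors at $J$, at $h^i_a$, and at $j^i_{ab}$. Each link has the free color of its group, so there is no conflict at its machine either.
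\end{proof}

\section{The clocks}\label{S5}

A \emph{clock of order} $k\ge0$ is a sequence $x:\Z\to\Z_t$ such that
\[
x(n+1)-x(n)=1-(-1)^k\,\mathbf 1_P(n)\qquad n\in\Z,
\]
where $P\subseteq\Z$ is a set in which any two elements differ by at least $q^k$. Thus a clock of even order counts modulo $t$ with occasional pauses, and a clock of odd order counts with occasional double steps.

\begin{lemma}\label{clock}
Let $x$ be a clock of order $k\ge1$. For each $n$ the $q$ values $x(n+iq^{k-1})$, $i\in Q$, are distinct. If $x'(n)$ is the remaining element of $\Z_t$, then $x'$ is a clock of order $k-1$.
\end{lemma}

\begin{proof}
Let $m=q^{k-1}$ and $\varepsilon=(-1)^{k-1}$. Then $m\equiv\varepsilon\pmod t$, and the increments of $x$ are $1+\varepsilon\mathbf 1_P(n)$. For $0\le i<i'\le q-1$ let $\nu=|P\cap[n+im,n+i'm)|$. The interval is shorter than $q^k$, so $\nu\le1$. In $\Z_t$ we have
\[
x(n+i'm)-x(n+im)=(i'-i)m+\varepsilon\nu=\varepsilon(i'-i+\nu).
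\]
This is non-zero because $1\le i'-i+\nu\le q<t$. The first claim follows.

The sum $x'(n)+\sum_{i\in Q}x(n+im)$ equals the sum of all elements of $\Z_t$, so it does not depend on $n$. Hence
\[
x'(n+1)-x'(n)=-q-\varepsilon\sum_{i\in Q}\mathbf 1_P(n+im)=1-\varepsilon\sum_{i\in Q}\mathbf 1_P(n+im).
\]
Consider the numbers $s-im$ for $(s,i)\in P\times Q$. Two of them with the same $s$ differ by at least $m$. Two with different $s$ differ by at least $qm-(q-1)m=m$. So they are distinct, and the last sum is the indicator of the set they form. Thus $x'$ is a clock of order $k-1$.
\end{proof}

Given a clock $x=x_4$ of order $4$, define $x_{k-1}=x_k'$ for $k=4,3,2,1$. By Lemma \ref{clock}, for these $k$ and all $n$,
\begin{equation}\label{rainbow}
x_{k-1}(n),\ \ x_k(n),\ \ x_k(n+q^{k-1}),\ \dots,\ x_k(n+(q-1)q^{k-1})\quad\text{are distinct.}
\end{equation}
We say that a block colored with $t$ colors \emph{shows $x$ at time $n$} if
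\begin{equation}\label{show}
\phi(X_i)=x_4(n+iq^3)\quad (i\in Q),\qquad \phi(Y_i)=x_3(n+iq^2)\quad (i=0,1).
\end{equation}
Such a coloring exists for all $x$ and $n$. Indeed, (\ref{rainbow}) for $k=4$ and $k=3$ gives the two conditions of Lemma \ref{block}(b). The second of them uses $q\ge2$. Since $q^2+(q-1)q^3\le N$, the free colors in (\ref{show}) are a function of $(x(n),\dots,x(n+N))$.

Let $B_{-N},\dots,B_N$ be blocks, not necessarily distinct. The \emph{test} on this sequence consists of two comparators.
\begin{enumerate}
\item[(T1)] In the first, $i\in Q$, and $Z^i_{abc}$ is the group $X_i$ of the block $B_n$ with $n=aq+bq^2+cq^3-iq^3$.
\item[(T2)] In the second, $i\in\{0,1\}$, and $Z^i_{abc}$ is the group $Y_i$ of the block $B_n$ with $n=a+bq+cq^2-iq^2$.
\end{enumerate}
All these indices satisfy $|n|\le N$. The \emph{signature} of a colored block is the list
\[
\big(S(X_0),\dots,S(X_{q-1}),S(Y_0),S(Y_1)\big).
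\]

\begin{lemma}\label{test}
(a) If the blocks $B_{-N},\dots,B_N$ and their test are colored with $2q$ colors, then the blocks do not all have the same signature.

(b) Let $x$ be a clock of order $4$. A coloring of the blocks with $t$ colors in which each $B_n$ shows $x$ at time $n$ extends to the test.
\end{lemma}

\begin{proof}
(a) Suppose that the signatures are equal. Then Lemma \ref{comp}(a) applies to both comparators. In the common signature, (T1) gives $S(X_0)=\dots=S(X_{q-1})$, and (T2) gives $S(Y_0)=S(Y_1)$. This contradicts Lemma \ref{block}(a).

(b) For (T1) set
\[
z_a=x_2(aq),\qquad z_{ab}=x_3(aq+bq^2),\qquad z_{abc}=x_4(aq+bq^2+cq^3),
\]
and for (T2) set
\[
z_a=x_1(a),\qquad z_{ab}=x_2(a+bq),\qquad z_{abc}=x_3(a+bq+cq^2).
\]
In both cases (\ref{show}) gives $\phi(Z^i_{abc})=z_{abc}$ for every $i$. The lists in Lemma \ref{comp}(b) have distinct entries by (\ref{rainbow}), used with $k=2,3,4$ for (T1) and with $k=1,2,3$ for (T2). Hence the coloring extends to both comparators.
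\end{proof}

\section{The walks}\label{S6}

Call a sequence $\omega:\Z\to\Z_g$ \emph{separated} if $\omega(n)\ne\omega(n')$ whenever $0<|n-n'|\le R$. We first turn such a sequence into a clock by a local rule. The marking used in the proof is the marker technique of symbolic dynamics \cite{Kr}, also familiar from symmetry breaking in parallel computing \cite{CV}.

\begin{lemma}\label{marker}
Let $r=(g+3)R$. There is a function $F:\Z_g^{2r+1}\to\Z_t$ such that, for every separated $\omega$, the sequence $x^\omega(n)=F(\omega(n-r),\dots,\omega(n+r))$ is a clock of order $4$.
\end{lemma}

\begin{proof}
We mark integers in rounds $s=1,\dots,g$. In round $s$ we mark each $n$ with $\omega(n)\equiv s$ that has no mark from an earlier round within distance $R$. Since $\omega$ is separated, any two marks are more than $R$ apart. Every integer is within distance $R$ of a mark. Hence there are marks arbitrarily far in both directions, and consecutive marks $m<m'$ satisfy $R<m'-m\le2R+1$. By induction on $s$, whether $n$ is marked after round $s$ is a function of $(\omega(n-sR),\dots,\omega(n+sR))$, and this function does not depend on $n$.

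For consecutive marks $m<m'$ let $\nu\in\{0,\dots,q\}$ be the residue of $m'-m$ modulo $t$. Put the $\nu$ numbers $m+N,m+2N,\dots,m+\nu N$ into $P$. They lie in $[m+N,m')$ because $qN<R$. So any two elements of $P$ differ by at least $N=q^4$. Define
\[
x^\omega(n)=n-m-|P\cap[m,n)|\pmod t\qquad\text{for } m\le n\le m'.
\]
This is zero at both $m$ and $m'$, so the definitions on adjacent intervals agree. The increments are $1-\mathbf 1_P(n)$, and thus $x^\omega$ is a clock of order $4$. Finally, $x^\omega(n)$ is determined by the positions, relative to $n$, of the marks within distance $2R+1\le3R$ of $n$. These are determined by $(\omega(n-r),\dots,\omega(n+r))$.
\end{proof}

The next lemma combines the longest path argument of the Gallai--Roy theorem with the bound of Harner and Entringer \cite{HE} for arc digraphs. Arc digraphs have been used for the hardness of graph coloring in \cite{KOWZ}.

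\begin{lemma}\label{ramsey}
For all positive integers $k,M,C_0$ there is $C$ with the following property. Let $\chi(D)>C$, and let the walks of $D$ with $k$ vertices be colored with $C_0$ colors. Then $D$ has a walk with $k+M$ vertices whose $M+1$ segments of $k$ consecutive vertices all have the same color.
\end{lemma}

\begin{proof}
Let $D_i$ be the digraph whose vertices are the walks of $D$ with $i$ vertices. It has an arc from $(v_1,\dots,v_i)$ to $(v_2,\dots,v_{i+1})$ for each walk $(v_1,\dots,v_{i+1})$. Thus $D_1=D$.

Suppose that the required walk does not exist. Then every monochromatic walk in $D_k$ has at most $M$ vertices. Assign to each vertex of $D_k$ its color, paired with the largest number of vertices of a monochromatic walk starting there. This number decreases along every monochromatic arc. Hence $\chi(D_k)\le C_0M$.

Now let $i\ge2$, and take a proper coloring of $D_i$. Assign to each vertex $W$ of $D_{i-1}$ the set of colors of the walks obtained by appending one vertex to $W$. An arc from $W$ to $W'$ in $D_{i-1}$ corresponds to a vertex $Z$ of $D_i$, and the color of $Z$ is in the set of $W$. It is not in the set of $W'$, since $D_i$ has an arc from $Z$ to every walk obtained by appending a vertex to $W'$. Thus $\chi(D_{i-1})\le2^{\chi(D_i)}$. Applying this $k-1$ times bounds $\chi(D)$ by a number $C$ that depends only on $k$, $M$ and $C_0$.
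\end{proof}

\section{The digraphs}\label{S7}

The following consequence of Theorem \ref{haight} is obtained by the argument of \cite[Section 4]{An}.

\begin{lemma}\label{setA}
There are $g$ and $A\subseteq\Z_g$ such that
\begin{enumerate}
\item[(a)] no sum of at least one and at most $R$ elements of $A$, with repetitions allowed, is zero;
\item[(b)] $A$ contains a translate of every subset of $\Z_g$ with at most $d^2$ elements.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $g$ and $Y$ from Theorem \ref{haight} for $k=(d^2R)!$, and let $A=(d^2)Y$. Suppose that $0\in(s)A=(sd^2)Y$ for some $1\le s\le R$. Repeating this sum $k/(sd^2)$ times gives $0\in(k)Y$, a contradiction. This proves (a).

For (b) we show by induction on $s\ge1$ that every set of at most $s$ elements lies in a translate of $(s)Y$. This is clear for $s=1$. Suppose that $K\subseteq z+(s)Y$, and let $w$ be one more element. Choose $z'$ with $w\in z'+(s)Y$. Since $Y-Y=\Z_g$, there is $z''$ with $z,z'\in z''+Y$. Then $K\cup\{w\}\subseteq z''+(s+1)Y$.
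\end{proof}

Fix these $g$ and $A$. They depend only on $t$ and $d$. An \emph{$A$-labeling} of a digraph is a map $\lambda$ from its vertices to $\Z_g$ such that $\lambda(w')-\lambda(w)\in A$ for every arc from $w$ to $w'$. The reduction below follows the pattern of \cite{DMR}, see also \cite{GS} for general $d$. The stochastic matrix is built here from the set $A$.

\begin{lemma}\label{digraph}
Given Theorem \ref{games}, for every fixed $C$ it is NP-hard to distinguish digraphs that have an $A$-labeling from digraphs $D$ with $\chi(D)>C$.
\end{lemma}

\begin{proof}
\emph{The matrix.} Let $\Omega=\Z_g^d$ and $\mathbf 1=(1,\dots,1)\in\Omega$. Call a pair $(y,z)\in\Omega^2$ \emph{good} if $y_\alpha+z_\beta\in A$ for all $\alpha,\beta\in\{1,\dots,d\}$. Let $n(y,z)$ be the number of $\gamma\in\Z_g$ for which $(y,z+\gamma\mathbf 1)$ is good. This number is positive by Lemma \ref{setA}(b). It is symmetric in $y$ and $z$, and it does not change when a multiple of $\mathbf 1$ is added to $z$. Define
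\[
T(y,z)=\begin{cases}\dfrac1{g^{d-1}\,n(y,z)}&\text{if $(y,z)$ is good;}\\[2mm] 0&\text{otherwise.}\end{cases}
\]
The matrix $T$ is symmetric. In each row, each of the $g^{d-1}$ cosets of $\Z_g\mathbf 1$ contributes $1/g^{d-1}$ to the sum, so $T$ is stochastic. Any $y,y'\in\Omega$ have at most $2d\le d^2$ different entries between them. By Lemma \ref{setA}(b) there is $\gamma$ such that both $(y,\gamma\mathbf 1)$ and $(y',\gamma\mathbf 1)$ are good. Hence all entries of $T^2$ are positive. By the Perron--Frobenius theorem, $T$ meets the conditions of Theorem \ref{dmr}.

Take $\delta$ and $k$ from that theorem for $\mu=1/C$. Put $K=d^2k/\delta$, and choose a positive rational $\eta<1/(CK^2)$.

\emph{The reduction.} Take a game from Theorem \ref{games} for this $\eta$. The vertices of $D$ are the pairs $(u,y)$ with $u\in U$ and $y\in\Z_g^{\Sigma_u}$. For every ordered pair of edges $e=uv$ and $e'=u'v$ with a common end $v\in V$, possibly $e=e'$, put an arc from $(u,y)$ to $(u',y')$ whenever
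\begin{equation}\label{arc}
y'_\beta-y_\alpha\in A\quad\text{for all }\alpha\in\Sigma_u,\ \beta\in\Sigma_{u'}\text{ with }\pi_e(\alpha)=\pi_{e'}(\beta).
\end{equation}
The alphabets have constant size, so $D$ is built in polynomial time. If an assignment $\sigma$ satisfies all edges of the game, then $\pi_e(\sigma(u))=\sigma(v)=\pi_{e'}(\sigma(u'))$. Hence $\lambda(u,y)=y_{\sigma(u)}$ is an $A$-labeling.

\emph{The decoding.} It remains to show that a proper coloring of $D$ with $C$ colors implies that the value of the game exceeds $\eta$. For $u\in U$ let $\kappa(u)$ be a most frequent color among the vertices $(u,y)$. Let $f_u:\Z_g^{\Sigma_u}\to\{0,1\}$ be the indicator of that color. Its mean is at least $1/C$. Define
\[
L(u)=\{\alpha\in\Sigma_u:\Inf_\alpha^{\le dk}(f_u)\ge\delta/d\}.
\]
By (\ref{total}) we have $|L(u)|\le K$. We claim that, for edges $e=uv$ and $e'=u'v$,
\begin{equation}\label{meet}
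\kappa(u)=\kappa(u')\quad\text{implies}\quad\pi_e(L(u))\cap\pi_{e'}(L(u'))\ne\emptyset .
\end{equation}
Arrange the coordinates in $\Sigma_u$ by their images under $\pi_e$, and pad each fiber to size $d$ with dummy coordinates. This turns $y\mapsto f_u(-y)$ into a function $f$ on $\Omega^{\Sigma_v}$ with the same mean. In the same way $\pi_{e'}$ turns $f_{u'}$, without a change of sign, into a function $f'$ on $\Omega^{\Sigma_v}$.

Suppose that $\langle f,T^{\otimes\Sigma_v}f'\rangle>0$. Then there are $y$ and $z$ with $f_u(-y)=f_{u'}(z)=1$, and with $y_\alpha+z_\beta\in A$ whenever $\pi_e(\alpha)=\pi_{e'}(\beta)$. By (\ref{arc}) there is an arc from $(u,-y)$ to $(u',z)$, and both its ends have the color $\kappa(u)$. This is impossible, so the inner product is zero. Theorem \ref{dmr} now gives $i\in\Sigma_v$ with $\Inf_i^{\le k}(f)\ge\delta$ and $\Inf_i^{\le k}(f')\ge\delta$.

A character that is non-trivial on at most $k$ fibers is non-trivial on at most $dk$ original coordinates. Characters that involve a dummy coordinate have coefficient zero, and the change of sign preserves influences. Therefore
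\[
\delta\le\Inf_i^{\le k}(f)\le\sum_{\alpha\in\pi_e^{-1}(i)}\Inf_\alpha^{\le dk}(f_u).
\]
The sum has at most $d$ terms, so $i\in\pi_e(L(u))$. Likewise $i\in\pi_{e'}(L(u'))$, which proves (\ref{meet}). Taking $e=e'$ shows that $L(u)\ne\emptyset$ unless $u$ is isolated. Isolated vertices can be ignored.

For each $v\in V$ choose a color $\kappa_v$ such that the edges $uv$ with $\kappa(u)=\kappa_v$ carry at least a fraction $1/C$ of the weight at $v$. Fix one such edge $e'=u'v$, and give $v$ a uniformly random letter from $\pi_{e'}(L(u'))$. Independently, give each $u\in U$ a uniformly random letter from $L(u)$. By (\ref{meet}) every edge $uv$ with $\kappa(u)=\kappa_v$ is satisfied with probability at least $1/K^2$. Thus the value of the game is at least $1/(CK^2)>\eta$.
\end{proof}

\section{The proof of the main theorem}\label{S13}

\begin{proof}[Proof of Theorem \ref{main}]
Take $g$ and $A$ from Lemma \ref{setA}, take $r$ and $F$ from Lemma \ref{marker}, and set $\rho=r+N$. Let $C$ be the number given by Lemma \ref{ramsey} for
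\[
k=2\rho+1,\qquad M=2N,\qquad C_0=\binom{2q}{q}^{q+2}.
\]
Observe that $g$ and $A$ were chosen before $C$, so we may reduce from the problem of Lemma \ref{digraph} with this $C$.

Given a digraph $D$, build $H$ as follows. Take a separate block $B(W)$ for each walk $W$ of $D$ with $2\rho+1$ vertices. For each walk $(v_{-\rho-N},\dots,v_{\rho+N})$ add a test on the sequence
\begin{equation}\label{seq}
B_n=B(v_{n-\rho},\dots,v_{n+\rho})\qquad -N\le n\le N .
\end{equation}
Finally add one isolated block, so that $H$ is not empty. Blocks and tests have constant size, and $\rho$ and $N$ are constants. Hence $H$ is built in polynomial time. All multiplicities are at most one, and $\Delta(H)=t$. By Lemma \ref{greedy},
\[
t\le\chi'(H)\le2t-1 .
\]

Suppose first that $D$ has an $A$-labeling $\lambda$. The labels along any walk extend to a sequence $\omega:\Z\to\Z_g$ with all increments in $A$, and every such sequence is separated by Lemma \ref{setA}(a). For a walk $W=(v_{-\rho},\dots,v_\rho)$ take such an $\omega$ with $\omega(n)=\lambda(v_n)$ for $|n|\le\rho$. Color $B(W)$ with $t$ colors so that it shows the clock $x^\omega$ at time $0$. Color the isolated block by Lemma \ref{block}(b).

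By Lemma \ref{marker} and the remark after (\ref{show}), the free colors required to show $x^\omega$ at time $n$ are a function of $(\omega(n-\rho),\dots,\omega(n+\rho))$. This function is the same for all $n$ and all separated $\omega$. Now consider the test of a walk $(v_{-\rho-N},\dots,v_{\rho+N})$, and extend the labels of this longer walk to a sequence $\omega$ as above. It follows that each block $B_n$ in (\ref{seq}), as already colored, shows $x^\omega$ at time $n$. By Lemma \ref{test}(b) the coloring extends to the test. The edges and hyperedges added by different tests share no vertex, so these extensions do not interfere. Thus $\chi'(H)=t$.

Suppose now that $\chi(D)>C$, and assume for a contradiction that $H$ has a coloring with $2t-2=2q$ colors. Color each walk $W$ with $2\rho+1$ vertices by the signature of $B(W)$. There are at most $C_0$ signatures. By Lemma \ref{ramsey} there is a walk with $2\rho+2N+1$ vertices for which all the blocks in (\ref{seq}) have the same signature. The hypergraph $H$ contains the test on these blocks, which contradicts Lemma \ref{test}(a). Thus $\chi'(H)=2t-1$.
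\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(a) For $t\le2$ the graph of conflicts between the copies of edges and hyperedges is bipartite, so it can be colored optimally in polynomial time. For $T\ge2t-1$ use Lemma \ref{greedy}. For $t\ge3$ and $T\le2t-2$, an algorithm for the problem would distinguish the two cases of Theorem \ref{main}.

(b) If $\chi'(H)=t$, then $\chi'_f(H)\le t$. If $\chi'(H)=2t-1$, then $\chi'_f(H)>t$ by Theorem \ref{gap}. Hence deciding whether $\chi'_f(H)\le t$ also distinguishes these two cases.
\end{proof}

\end{document}
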